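# Clients Matter More than Samples in Private Learning: Optimal Dimension-Free Rates under User-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well a linear predictor of unrestricted dimension can be learned from $K$ clients with $n$ samples each, when $(\varepsilon,\delta)$-differential privacy must protect each client's entire dataset. First, for halfspaces with margin $\theta$, we show that the optimal classification error is
$$\tilde\Theta\Big(\frac{1}{\varepsilon nK\theta^2}+\frac{1}{\varepsilon^2nK^2\theta^4}\Big).$$
The error thus falls quadratically in the number of clients until $K\approx1/(\varepsilon\theta^2)$, and linearly afterwards. Then, for convex Lipschitz generalized linear losses and clients with gradient dissimilarity $\zeta$, we show that the optimal excess risk is $\tilde\Theta\big(\sqrt{(\zeta+n^{-1/2})/(\varepsilon K)}\big)$. Local samples therefore help only through their fourth root, and stop helping at $n\approx\zeta^{-2}$. Both rates are attained in polynomial time, for every $n$ and with as few as $O(\log(1/\delta)/\varepsilon)$ clients. The algorithms build on the per-client analysis of averaged Support Vector Machines of Kavian, Chor, Sefidgaran and Zaidi.

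## I. Introduction

In federated learning, one person usually contributes many training samples. The appropriate guarantee is then *user-level* differential privacy, which hides all the samples of a client at once [2], [3]. Its cost in convex learning is known when the dimension $d$ is moderate [3]–[6], but the resulting bounds grow with $\sqrt d$ and are eventually vacuous. When each client has a single sample, dimension-free guarantees are available for linear predictors [7]–[9]. For several samples per client, dimension-free guarantees can be obtained from general reductions [10]–[12]. These either run in super-polynomial time or lose polynomial factors. To our knowledge, the optimal trade-off between clients and samples has remained open, even for large-margin halfspaces.

We consider $K$ clients and a trusted server. Client $k$ holds $n$ independent samples from a distribution $\mu_k$, and the server publishes one model. We ask:

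> *What is the smallest error that a user-level private linear predictor can achieve in arbitrary dimension, and can it be achieved efficiently?*

Our starting point is an idea of Kavian et al. [1], who study generalization of distributed Support Vector Machines (SVM) without privacy. They examine one client at a time, treating the other clients' models as side information. That client enters the average with weight $1/K$, and the margin $\theta$ allows its contribution to be blurred by noise. Up to logarithms, its information cost is then $(\rho/K\theta)^2$, where $\rho$ is the radius of a ball containing its data. The dimension does not appear.

We apply this accounting to a ball containing the local *models*. Its radius shrinks with $n$, and the per-client cost becomes a privacy guarantee.

### A. Main contributions

- For halfspaces with margin $\theta$, we give a polynomial-time private learner with error $\tilde O\big(1/(\varepsilon nK\theta^2)+1/(\varepsilon^2nK^2\theta^4)\big)$ (Theorem 2). When $K\lesssim1/(\varepsilon\theta)$, it is one round of averaging of local SVMs (Theorem 1).
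- For convex Lipschitz losses and heterogeneous clients, we obtain excess risk $\tilde O\big(\sqrt{\Gamma(\zeta+n^{-1/2})/(\varepsilon K)}\big)$ (Theorem 3). Here $\Gamma$ measures the sensitivity of the loss to Gaussian noise, and equals $1$ for generalized linear losses. No smoothness is needed.
- We prove that both bounds are optimal in all parameters, up to powers of $\log(1/\delta)$ (Theorems 4 and 5). The lower bounds allow unlimited computation and interaction.

### B. Relation to prior art

For identically distributed clients, user-level private convex optimization has rate $\tilde\Theta\big(1/\sqrt{nK}+\sqrt d/(\varepsilon K\sqrt n)\big)$ [3]–[5]. Lowy [6] treats heavy tails and lists heterogeneous users as a further direction. For $n=1$, the dimension-free rates are $\tilde\Theta(1/\sqrt{\varepsilon K})$ for Lipschitz generalized linear losses [9] and $\tilde O(1/(\varepsilon K\theta^2))$ for halfspaces [8]. Our bounds recover both.

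Closest to our question is the work of Ghazi et al. [11]. They convert any item-level private algorithm into a user-level one, saving a factor $\sqrt n$ in the number of users. The conversion is inefficient and loses factors of $1/\varepsilon$. For constant $\varepsilon$ and identical clients, it already implies the $n^{-1/4}$ upper bound for generalized linear losses. For halfspaces it is polynomially suboptimal in the target error. Kalavasis et al. [12] average SVMs to learn halfspaces replicably, which gives user-level privacy by the method of [10]. Section VI-C compares these results with ours.

Several of our tools are borrowed. Noisy averages of local classifiers appear in [13], and the dimension-free effect of Gaussian noise on linear predictors appears in [7]. Our guarded average is a variant of FriendlyCore [14] with propose-test-release [15]. Our coupled objective uses the multi-task penalty of Duan and Wang [16], which acts as a Lipschitz extension, a device used for privacy in [17]. The stability arguments follow [24].

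The lower bounds use the score attack of [18]. For halfspaces, we apply it to the unknown feature distribution, since the labels are noiseless. Unknown marginals also drive the quadratic lower bound of Zhang [20] for replicable learning, which answered a question of [19].

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $t_\pm=\max(\pm t,0)$. The vector $\xi\sim\mathcal N(0,I_d)$ is independent of everything else. The letters $c,C$ denote positive absolute constants. We set $\iota=\log(1/\delta)$, and a tilde hides logarithmic factors.

## II. System model and preliminaries

Client $k$ holds $S_k=(Z_{k,1},\dots,Z_{k,n})\sim\mu_k^{\otimes n}$, independently of the other clients. Two datasets are *neighbors* if they differ in one $S_k$. An algorithm is *private* if its outputs $W,W'$ on any two neighbors satisfy $\mathbb P(W\in O)\le e^\varepsilon\,\mathbb P(W'\in O)+\delta$ for all measurable $O$. The *sensitivity* of a vector-valued map is the largest distance between its values on neighbors.

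Throughout, we assume
$$0<\varepsilon\le1,\qquad 0<\delta\le(3nK)^{-2},\qquad K\ge100\,\iota/\varepsilon. \tag{1}$$
In particular $\iota\ge2$, $K\ge200$ and $K\delta\le1/(9nK)$. Order $\iota/\varepsilon$ clients are necessary in general [10].

**Convex losses.** The loss $\ell(z,w)$ is convex and $1$-Lipschitz in $w\in\mathbb R^d$, with $\ell(\cdot,0)$ bounded. Let
$$\hat{\mathcal L}_k(w)=\frac1n\sum_i\ell(Z_{k,i},w),\qquad \mathcal L_k(w)=\mathbb E_{\mu_k}\ell(Z,w),\qquad \mathcal L=\frac1K\sum_k\mathcal L_k .$$
The *excess risk* of an output $W\in\mathbb R^d$ is $\mathbb E\mathcal L(W)-\min_{\mathbb B}\mathcal L$. For $\zeta\in[0,1]$, the clients are *$\zeta$-dissimilar* if every $\mathcal L_k-\mathcal L$ is $\zeta$-Lipschitz. The loss has *noise sensitivity* $\Gamma\ge1$ if
$$\mathbb E\,\ell(z,w+s\xi)\le\ell(z,w)+\Gamma s\qquad\text{for all }z,w\text{ and }s>0. \tag{2}$$
A generalized linear loss $\varphi(\langle w,x\rangle,y)$, with $\|x\|\le1$ and $\varphi(\cdot,y)$ convex and $1$-Lipschitz, has $\Gamma=1$. A maximum of $J\ge2$ affine functions with slopes in $\mathbb B$, such as a rescaled multiclass hinge loss, has $\Gamma=\sqrt{2\log J}$.

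**Halfspaces.** All clients share one distribution of $(X,Y)\in\mathbb B\times\{\pm1\}$. We write $Z=YX$ and assume that some $w^*\in\mathbb B$ satisfies $\langle w^*,Z\rangle\ge\theta$ almost surely. The error of $w$ is $\mathrm{err}(w)=\mathbb P(\langle w,Z\rangle\le0)$. Training uses the hinge loss $\ell(z,w)=(\theta-\langle w,z\rangle)_+$.

We use four standard facts.

- **(F1)** If a map has sensitivity at most $\Delta$, adding $s\xi$ with $s\ge4\Delta\sqrt\iota/\varepsilon$ makes it $(\varepsilon/2,\delta)$-private [21, Theorem A.1].
- **(F2)** Let $V_1,\dots,V_N$ be independent centered random vectors with $\|V_i\|\le2$ and $\mathbb E\|V_i\|^2\le p$. With probability at least $1-2\delta$, their average has norm at most $\sqrt{2p\iota/N}+4\iota/(3N)$ [22, Theorem 3.4]. For $p=1$, combining this with the trivial bound $2$ gives $3\sqrt{\iota/N}$.
- **(F3)** Every subgradient of $\mathbb E\ell(Z,\cdot)$ at $w$ equals $\mathbb E g(Z)$ for some measurable selection $g(z)\in\partial\ell(z,w)$ [23].
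- **(F4)** If $F,F'$ are $\lambda$-strongly convex on $\mathbb B$ and $F-F'$ is $G$-Lipschitz, their minimizers are within distance $G/\lambda$.

## III. Per-client bounds

### A. Generalization given the other clients

As in [1], we give client $k$ an independent ghost dataset $S_k'\sim\mu_k^{\otimes n}$ and hold the other clients fixed. The next lemma is proved in Appendix A.

**Lemma 1.**

(a) If $V$ is a deterministic function of the dataset with sensitivity $\Delta$, then $\mathbb E[\mathcal L_k(V)-\hat{\mathcal L}_k(V)]\le\Delta$.

(b) If $W$ is the output of a private algorithm and $\psi$ takes values in $[0,1]$, then
$$\mathbb E\psi(W,S_k')\le e^\varepsilon\,\mathbb E\psi(W,S_k)+\delta .$$
The same inequality holds with $S_k$ and $S_k'$ exchanged.

### B. Agreement between clients

Our algorithms have a regularization parameter $\lambda>0$ and a tolerance $\tau>0$. Let $w_\lambda$ minimize $\mathcal L(w)+\frac\lambda2\|w\|^2$ over $\mathbb B$.

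**Definition 1.** A dataset is *coherent* if there are vectors $h_1,\dots,h_K$, with average $\bar h$, such that $\|h_k\|\le\tau$, $\|\bar h\|\le\tau/\sqrt K$, and
$$\hat{\mathcal L}_k(u)\ge\hat{\mathcal L}_k(w_\lambda)+\langle h_k-\lambda w_\lambda,\,u-w_\lambda\rangle\qquad\text{for all }k\text{ and }u\in\mathbb B. \tag{3}$$

**Lemma 2.** The dataset is coherent with probability at least $1-4K\delta$ in each of the following cases:

(a) the clients are $\zeta$-dissimilar and $\tau=\zeta+3\sqrt{\iota/n}$;

(b) in the halfspace setting, $\lambda=\alpha\theta$ and $\tau=2\sqrt{\alpha\iota/n}+2\iota/n$ for some $\alpha>0$.

The proof is in Appendix B. It needs concentration only at the deterministic point $w_\lambda$, which is why neither dimension nor smoothness enters.

## IV. Private averaging of local models: A warm up

From now on, set
$$r=\frac\tau\lambda,\qquad s=\frac{224\,r\sqrt\iota}{\varepsilon K}. \tag{4}$$

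**One-round scheme.**

1. Client $k$ sends $W_k=\arg\min_{w\in\mathbb B}\ \hat{\mathcal L}_k(w)+\frac\lambda2\|w\|^2$.
2. The server computes $c_k=\#\{j:\|W_j-W_k\|>2r\}$, the score $Q=\frac1K\sum_kc_k$, and the weights $p_k=(1-2c_k/K)_+$.
3. It draws a Laplace variable $N$ of scale $4/\varepsilon$. If $Q\le K/4$ and $Q+N\le K/8$, it sets $V=\sum_kp_kW_k/\sum_kp_k$. Otherwise it sets $V=0$.
4. It publishes $W=V+s\xi$.

**Lemma 3.** The one-round scheme is private. On a coherent dataset, $V$ equals $\overline W=\frac1K\sum_kW_k$ with probability at least $1-\delta$.

The proof is in Appendix C. For halfspaces we use the parameters
$$A=\frac{640\,\iota}{\varepsilon K\theta^2},\qquad \alpha=\frac\iota n(16A^2+4A),\qquad \lambda=\alpha\theta,\qquad \tau=2\sqrt{\frac{\alpha\iota}n}+\frac{2\iota}n. \tag{5}$$
They satisfy $\tau\le\alpha/A$, and hence $s\le0.35\,\theta/\sqrt\iota$. The noise therefore fits inside the margin.

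**Theorem 1.** In the halfspace setting, if $K\le640\,\iota/(\varepsilon\theta)$, the one-round scheme with parameters (5) satisfies
$$\mathbb E\,\mathrm{err}(W)\le\frac{C\iota^3}{\varepsilon^2nK^2\theta^4}.$$

Under this hypothesis $A\ge1/\theta\ge1$, so $\tau\le\lambda$ and the claim follows from Theorem 2 below. In particular, $O(\iota/\varepsilon)$ clients reach error $O(\iota/(n\theta^4))$ by sending one vector each.

## V. Private distributed learning: General case

### A. Coupling the local models

When $\tau>\lambda$, the local models need not be accurate on their own. We then train them jointly, through a penalty that caps the influence of any one client.

**Coupled scheme.** Let $(V,U_1,\dots,U_K)$ minimize, over $v,u_1,\dots,u_K\in\mathbb B$,
$$F(v,u)=\frac1K\sum_k\Big[\hat{\mathcal L}_k(u_k)+4\tau\|u_k-v\|\Big]+\frac\lambda2\|v\|^2. \tag{6}$$
Publish $W=V+s\xi$.

**Lemma 4.** The vector $V$ has sensitivity at most $8r/K$, and the coupled scheme is private. If $\tau\ge\lambda$ and the dataset is coherent, then
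$$\frac1K\sum_k\|U_k-V\|\le\frac r{4K}. \tag{7}$$

The proof is in Appendix D. By (7), $V$ is again essentially an average of local models, and their mean distance from it is below the noise level $s$.

*Our algorithm* runs the one-round scheme if $\tau\le\lambda$ and the coupled scheme otherwise. This choice does not depend on the data, so the algorithm is private on all inputs.

We analyze exact minimizers. Given values and subgradients of $\ell$, convex programming and strong convexity yield points of $\mathbb B$ within distance $\min(\lambda,r/K)$ of the $W_k$, or of the coupled $V$, in polynomial time. Using them at most doubles the radius and the sensitivity, and so changes only absolute constants.

### B. Large-margin halfspaces

**Theorem 2.** In the halfspace setting, in every dimension, our algorithm with parameters (5) satisfies
$$\mathbb E\,\mathrm{err}(W)\le C\Big(\frac{\iota^2}{\varepsilon nK\theta^2}+\frac{\iota^3}{\varepsilon^2nK^2\theta^4}\Big).$$

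The proof is in Appendix E.

### C. Convex losses and heterogeneous clients

**Theorem 3.** Let the loss have noise sensitivity $\Gamma$, and let the clients be $\zeta$-dissimilar. In every dimension, our algorithm with
$$\tau=\zeta+3\sqrt{\iota/n},\qquad \lambda=\sqrt{\Gamma\tau\sqrt\iota/(\varepsilon K)}$$
has excess risk at most
$$C\sqrt\iota\,\sqrt{\frac{\Gamma}{\varepsilon K}\Big(\frac\zeta{\sqrt\iota}+\frac1{\sqrt n}\Big)}.$$

The proof is in Appendix F. The output $0$ has excess risk at most $1$, so the bound may be capped at $1$.

## VI. Matching lower bounds

### A. A bound in terms of Fisher information

**Lemma 5.** Let $P_\phi$, $\phi\in[-1,1]^D$, be distributions on a finite set, with each $P_\phi(z)$ continuously differentiable in $\phi$. Suppose that
$$\sum_{z:P_\phi(z)>0}\frac{\nabla P_\phi(z)\nabla P_\phi(z)^\top}{P_\phi(z)}\preceq\kappa I\quad\text{for all }\phi,\qquad \kappa\le\frac D{64\varepsilon^2K^2n},\qquad \delta\le\frac{\varepsilon^2}D .$$
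Draw $\phi$ uniformly and give each client $n$ samples from $P_\phi$. Then every private algorithm with output $H\in[-1,1]^D$ satisfies
$$\frac1D\sum_j\mathbb E\big[\phi_j^2\,(1-\mathrm{sign}(\phi_j)H_j)\big]\ge\frac16 .$$

The proof is in Appendix G.

### B. Optimality of the rates

**Theorem 4.** Let $\theta\le1/2$ and $d\ge\theta^{-2}$. For every private algorithm, even one that outputs an arbitrary classifier, some distribution with margin $\theta$ forces expected error at least
$$c\min\Big\{1,\ \frac1{\varepsilon nK\theta^2}+\frac1{\varepsilon^2nK^2\theta^4}\Big\}.$$

**Theorem 5.** For every $\Gamma\ge1$ and $\zeta\in[0,1]$, there are a dimension and a loss of noise sensitivity $\Gamma$ such that every private algorithm has, on some $\zeta$-dissimilar clients, excess risk at least
$$c\min\Bigg\{1,\ \sqrt{\frac{\Gamma}{\varepsilon K}\Big(\frac\zeta{\sqrt\iota}+\frac1{\sqrt n}\Big)}\Bigg\}.$$
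For $\Gamma=1$, the loss is a hinge loss.

The proofs are in Appendices H and I. Theorems 3 and 5 differ by a factor $O(\sqrt\iota)$.

### C. Comparison

The table lists the number of clients sufficient for halfspace error $\alpha$ when $n\alpha\ge1$, without logarithmic factors. The first five rows apply the cited results to this problem.

| Method | Clients | Condition | Polynomial time |
|---|---|---|---|
| One sample per client [8] | $1/(\varepsilon\alpha\theta^2)$ | none | yes |
| General reduction [11] | $1+1/(\alpha\theta^2\sqrt n)$ | constant $\varepsilon$ | no |
| Pure-privacy learner [11] | $1/(\varepsilon\theta^2)$ | none | no |
| Replicability [10], [12] | $1/\varepsilon$ | $n\ge\min(\alpha^{-1}\theta^{-7},\alpha^{-2}\theta^{-6})$ | yes |
| Replicability [10], [12] | $1/\varepsilon$ | $n\ge\alpha^{-1}\theta^{-4}$ | no |
| Theorem 2 | $1/\varepsilon+1/(\varepsilon\theta^2\sqrt{n\alpha})$ | none | yes |

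For generalized linear losses and identical clients, our rate $(\varepsilon K)^{-1/2}n^{-1/4}$ improves on the rate of [3]–[5] once $d\gtrsim\varepsilon K\sqrt n$. The hard instance of Theorem 5 has dimension of exactly this order.

### D. Discussion

With one sample per client and constant $\varepsilon$, privacy is essentially free for Lipschitz generalized linear losses. Theorem 5 shows that at the user level it costs a factor $n^{1/4}$ over the non-private rate $1/\sqrt{nK}$. Heterogeneity raises this cost. That is consistent with [1], where heterogeneity reduces a bound on the generalization gap, a different quantity from the excess risk.

Our algorithms take $\theta$, or $\zeta$ and $\Gamma$, as inputs. Their output may lie outside $\mathbb B$. This is irrelevant for classification, and unavoidable for dimension-free convex learning [17]. We have not determined the exact powers of $\log(1/\delta)$.

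# Appendices

The proofs follow the order of the statements:

- Appendices A–D prove Lemmas 1–4.
- Appendices E and F prove Theorems 2 and 3.
- Appendices G–I prove Lemma 5 and Theorems 4 and 5.

## A. Proof of Lemma 1

Let $W^{(k)}$ be the output when $S_k$ is replaced by $S_k'$. Exchanging the two datasets shows that $(W,S_k')$ and $(W^{(k)},S_k)$ have the same law.

For (a), the expected gap is therefore $\mathbb E[\hat{\mathcal L}_k(V^{(k)})-\hat{\mathcal L}_k(V)]\le\Delta$.

For (b), condition on the dataset and on $S_k'$. Apply privacy, in either direction, to the sets $\{w:\psi(w,S_k)>u\}$. Integrate over $u\in[0,1]$ and take expectations. ∎

## B. Proof of Lemma 2

We first find subgradients $g_k\in\partial\mathcal L_k(w_\lambda)$ whose average $\bar g$ satisfies
$$\|g_k-\bar g\|\le\zeta,\qquad \langle\bar g+\lambda w_\lambda,u-w_\lambda\rangle\ge0\quad\text{for all }u\in\mathbb B. \tag{8}$$

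In case (a), replace each $\mathcal L_k$ by $w\mapsto\mathbb E\mathcal L_k(w+t\xi)$. These functions are differentiable, convex, $1$-Lipschitz and $\zeta$-dissimilar. Their gradients at the corresponding regularized minimizer thus satisfy (8). As $t\to0$, the functions converge uniformly, so the minimizers converge to $w_\lambda$ by strong convexity. Along a subsequence the gradients converge too. Passing to the limit in the subgradient inequalities and in (8) gives the $g_k$.

In case (b), $\mathcal L(w^*)=0$, so the unconstrained regularized minimizer has norm at most $1$ and equals $w_\lambda$. We may take every $g_k=-\lambda w_\lambda$, and (8) holds with $\zeta=0$.

By (F3), write $g_k=\mathbb E_{\mu_k}g_k(Z)$ with $g_k(z)\in\partial\ell(z,w_\lambda)$. Define
$$h_k=\frac1n\sum_ig_k(Z_{k,i})-\bar g .$$
Then $h_k+\bar g\in\partial\hat{\mathcal L}_k(w_\lambda)$, which together with (8) gives (3). Moreover, $h_k-(g_k-\bar g)$ and $\bar h$ are averages of $n$ and $nK$ independent centered vectors of norm at most $2$.

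In case (a), apply (F2) with $p=1$.

In case (b), $g_k(z)=-a(z)z$ with $a(z)\in[0,1]$ and $\mathbb E[a(Z)Z]=\lambda w_\lambda$. Taking the inner product with $w^*$ gives $\theta\,\mathbb Ea(Z)\le\lambda$. Hence $\mathbb E\|g_k(Z)\|^2\le\alpha$, and we apply (F2) with $p=\alpha$.

In both cases, all $K+1$ norm bounds of Definition 1 hold except with probability $2(K+1)\delta\le4K\delta$. ∎

## C. Proof of Lemma 3

**Privacy.** Consider neighbors that differ in client $1$, and use primes for the second dataset. For $k\ne1$ we have $|c_k-c_k'|\le1$, so $|Q-Q'|\le2$.

Suppose first that $\max(Q,Q')>K/4$. Use the same $N$ and $\xi$ in both runs. Both outputs equal $s\xi$ unless $N\le2-K/8$. By (1), this has probability $\frac12e^{-\varepsilon(K/8-2)/4}\le\delta$.

Suppose now that $Q,Q'\le K/4$. We make three observations.

- The total weights $P=\sum_kp_k$ and $P'$ are at least $K/2$, since $P\ge K-2Q$.
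- In either dataset, a model of positive weight has more than $K/2$ models within distance $2r$. Any two such models therefore share one, and are within $4r$ of each other.
- Some $k_0\ne1$ has $c_{k_0}\le KQ/(K-1)\le K/3$. Then $c'_{k_0}<K/2$, so $W_{k_0}$ has positive weight in both datasets.

Move the origin to $W_{k_0}$. All models of positive weight now have norm at most $4r$. Let $G=\sum_kp_kW_k$. Since $\sum_{k\neq1}|p_k-p_k'|\le2$, we have $\|G-G'\|\le16r$ and $|P-P'|\le3$. Thus
$$\Big\|\frac GP-\frac{G'}{P'}\Big\|\le\frac{\|G-G'\|+\|G'/P'\|\,|P-P'|}P\le\frac{56r}K .$$
The bit $\mathbb 1\{Q+N\le K/8\}$ is $(\varepsilon/2,0)$-private. Given this bit, the two outputs satisfy the $(\varepsilon/2,\delta)$ inequality by (F1) and (4). Composition proves privacy.

**Accuracy.** Let $F_k=\hat{\mathcal L}_k+\frac\lambda2\|\cdot\|^2$ and $x=\|W_k-w_\lambda\|$. On a coherent dataset,
$$-\tau x+\frac\lambda2x^2\le F_k(W_k)-F_k(w_\lambda)\le-\frac\lambda2x^2,$$
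where the first inequality follows from (3) and the second from strong convexity. Hence $x\le r$ for every $k$. All $c_k$ vanish, and $V=\overline W$ unless $N>K/8$. This has probability at most $\delta$. ∎

## D. Proof of Lemma 4

The function $v\mapsto\min_{u\in\mathbb B}[\hat{\mathcal L}_k(u)+4\tau\|u-v\|]$ is convex and $4\tau$-Lipschitz for every $S_k$. After minimizing (6) over the $u_k$, we obtain a $\lambda$-strongly convex function of $v$. Replacing one client changes it by an $(8\tau/K)$-Lipschitz function. The sensitivity bound follows from (F4), and privacy from (F1).

Now let the dataset be coherent and $\tau\ge\lambda$. Then $\|h_k-\lambda w_\lambda\|\le2\tau$, so (3) gives
$$\hat{\mathcal L}_k(U_k)\ge\hat{\mathcal L}_k(w_\lambda)+\langle h_k-\lambda w_\lambda,V-w_\lambda\rangle-2\tau\|U_k-V\| .$$
Compare the minimizer of (6) with the point all of whose blocks equal $w_\lambda$. This yields
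$$0\ge\langle\bar h,V-w_\lambda\rangle+\frac\lambda2\|V-w_\lambda\|^2+\frac{2\tau}K\sum_k\|U_k-V\| .$$
The first two terms sum to at least $-\|\bar h\|^2/(2\lambda)\ge-\tau^2/(2\lambda K)$. Rearranging gives (7). ∎

## E. Proof of Theorem 2

It suffices to show that $\mathbb E\,\mathrm{err}(W)\le C\alpha$. Note that $K\delta\le\alpha$. Since $s\le0.35\,\theta/\sqrt\iota$, for every $z\in\mathbb B$ we have
$$\langle v,z\rangle\ge\theta/2\quad\Longrightarrow\quad\mathbb P\big(\langle v+s\xi,z\rangle\le0\big)\le e^{-\theta^2/(8s^2)}\le\delta. \tag{9}$$

### Case $\tau\le\lambda$

Fix a client with samples $z_1,\dots,z_n$. Comparison with $w^*$ shows that $W_k$ is an unconstrained minimizer and that $\hat{\mathcal L}_k(W_k)\le\lambda/2$. Therefore
$$\lambda nW_k=\sum_ia_iz_i,\qquad a_i\in[0,1],\qquad -a_iz_i\in\partial\ell(z_i,W_k).$$
Choose the coefficient vector of least norm. Taking the inner product with $w^*$ gives $\sum_ia_i\le\lambda n/\theta$.

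Replace $z_i$ by an independent copy, and call the new solution $W_k^{(i)}$ and its $i$-th coefficient $a_i'$. Subtract the two optimality conditions and take the inner product with $W_k-W_k^{(i)}$. The unchanged samples contribute nonpositive terms, by monotonicity of subgradients. Hence
$$\|W_k-W_k^{(i)}\|\le\frac{a_i+a_i'}{\lambda n}.$$
Since $a_i'$ has the same law as $a_i$,
$$\mathbb E\big[\mathcal L(W_k)-\hat{\mathcal L}_k(W_k)\big]\le\frac1n\sum_i\mathbb E\|W_k-W_k^{(i)}\|\le\frac2{n\theta}.$$

The condition $\tau\le\lambda$ implies $4\iota/n\le\alpha\theta^2$, so $2/(n\theta)\le\lambda/2$. By convexity, $\mathbb E\mathcal L(\overline W)\le\lambda$. Markov's inequality then gives $\mathbb P(\langle\overline W,Z\rangle<\theta/2)\le2\alpha$ for a fresh $Z$. With (9) and Lemmas 2 and 3,
$$\mathbb E\,\mathrm{err}(W)\le2\alpha+2\delta+4K\delta\le8\alpha .$$

### Case $\tau>\lambda$

**Step 1: most clients have small training error.** Comparison with $w^*$ in (6) gives
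$$\frac1K\sum_k\hat{\mathcal L}_k(U_k)\le\frac\lambda2,\qquad\frac1K\sum_k\|U_k-V\|\le\frac\lambda{8\tau}.$$
Let $\mathcal K=\{k:\|U_k-V\|>\theta/4\}$. The second inequality and $\tau\ge2\iota/n$ give
$$\frac{|\mathcal K|}K\le\frac\alpha{2\tau}\le\frac{\alpha n}{4\iota}. \tag{10}$$
On a coherent dataset, (7) also gives $|\mathcal K|/K\le r/(K\theta)\le1/2$, because $r/K\le s\le\theta/2$.

Let $\hat e(w,S)$ be the fraction of $S$ misclassified by $w$. At most a fraction $4\hat{\mathcal L}_k(U_k)/\theta$ of $S_k$ has $\langle U_k,z\rangle<3\theta/4$. If $k\notin\mathcal K$, the remaining points have $\langle V,z\rangle\ge\theta/2$. By (9), the variable $R=\frac1K\sum_{k\notin\mathcal K}\hat e(W,S_k)$ therefore satisfies
$$\mathbb ER\le2\alpha+\delta\le3\alpha. \tag{11}$$

**Step 2: large errors.** Put $t=16\iota/n$ and
$$\psi(w,S)=\mathbb 1\{\mathrm{err}(w)>t/2,\ \hat e(w,S)\le\mathrm{err}(w)/2\}.$$
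The Chernoff bound gives $\mathbb E\psi(w,S_k')\le e^{-nt/16}=\delta$ for every $w$. By Lemma 1(b), $\mathbb E\psi(W,S_k)\le4\delta$.

Outside an event of probability $8K\delta$, the dataset is thus coherent and every $\psi(W,S_k)$ vanishes. If moreover $\mathrm{err}(W)>t/2$, each of the at least $K/2$ clients outside $\mathcal K$ has training error above $\mathrm{err}(W)/2$. Then $\mathrm{err}(W)\le4R$. Consequently,
$$\mathbb E\big[\mathrm{err}(W)\,\mathbb 1\{\mathrm{err}(W)>t/2\}\big]\le12\alpha+8K\delta\le20\alpha .$$

**Step 3: small errors.** Let $p=\mathrm{err}(w)\le t/2$. We have $\min(u,t)\ge u-u^2/(4t)$ and $\mathbb E\hat e(w,S_k')^2\le p^2+p/n\le pt$. Hence
$$\mathbb E\min(\hat e(w,S_k'),t)\ge3p/4 .$$
Apply Lemma 1(b) to $\min(\hat e,t)$ and average over $k$. By (10) and (11),
$$\frac34\,\mathbb E\big[\mathrm{err}(W)\,\mathbb 1\{\mathrm{err}(W)\le t/2\}\big]\le e\,\mathbb E\Big[R+t\frac{|\mathcal K|}K\Big]+\delta\le7e\alpha+\delta .$$
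Adding the bounds of Steps 2 and 3 completes the proof. ∎

## F. Proof of Theorem 3

Let $w^*$ minimize $\mathcal L$ over $\mathbb B$. The parameters satisfy $\Gamma s=224\lambda$, $r/K\le\lambda$ and $K\delta\le\lambda$. By (2), it suffices to show that $\mathbb E\mathcal L(V)-\mathcal L(w^*)\le C\lambda$.

**Case $\tau\le\lambda$.** By (F4), replacing one sample moves $W_k$ by at most $2/(\lambda n)$. The exchange argument of Appendix A, applied to single samples, gives
$$\mathbb E\mathcal L_k(W_k)\le\mathbb E\hat{\mathcal L}_k(W_k)+\frac2{\lambda n}\le\mathcal L_k(w^*)+\frac\lambda2+\frac2{\lambda n}.$$
Since $\|W_k-w^*\|\le2$, dissimilarity yields
$$\mathbb E\mathcal L(W_k)-\mathcal L(w^*)\le\frac\lambda2+\frac2{\lambda n}+2\zeta\le5\lambda,$$
where we used $\max(\zeta,n^{-1/2})\le\tau\le\lambda$. By convexity, the same bound holds for $\overline W$. By Lemmas 2 and 3, $V\ne\overline W$ with probability at most $5K\delta$. As both lie in $\mathbb B$, this adds at most $10\lambda$.

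**Case $\tau>\lambda$.** The Lipschitz property and comparison with $w^*$ in (6) give
$$\frac1K\sum_k\hat{\mathcal L}_k(V)\le\frac1K\sum_k\hat{\mathcal L}_k(w^*)+\frac\lambda2+\frac1K\sum_k\|U_k-V\| .$$
By Lemmas 2 and 4, the last term has expectation at most $r/(4K)+8K\delta$. By Lemmas 1(a) and 4, passing to the population risk adds at most $8r/K$. The total is at most $17\lambda$. ∎

## G. Proof of Lemma 5

Let $f_j(\phi)=\mathbb E_\phi H_j$, which is continuously differentiable, and let $\omega_j=1-|\phi_j|^3$. Integration by parts under the uniform prior gives
$$\mathbb E[\omega_j\,\partial_jf_j(\phi)]=3\,\mathbb E[\phi_j^2\,\mathrm{sign}(\phi_j)H_j].$$
Since $\mathbb E\phi_j^2=1/3$, it suffices to show that
$$\sum_j\omega_j\,\partial_jf_j(\phi)\le D/2\qquad\text{for every interior }\phi. \tag{12}$$

Fix such a $\phi$. Define
$$\sigma(S)=\sum_{z\in S}\nabla\log P_\phi(z),\qquad T(h,S)=\sum_j\omega_jh_j\sigma_j(S).$$
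If $P_\phi(z)=0$, then $\nabla P_\phi(z)=0$, because $\phi$ is an interior minimum. Differentiating the likelihood therefore shows that $\sigma(S_k)$ is centered and that the left side of (12) equals $\sum_k\mathbb E_\phi T(H,S_k)$.

Fix $k$, and write $T=T(H,S_k)$ and $T'=T(H,S_k')$. Then
$$\mathbb ET'=0,\qquad \mathbb ET'^2\le n\kappa D,\qquad \mathbb ET^2\le D\,\mathbb E\|\sigma(S_k)\|^2\le n\kappa D^2,$$
where the first two relations use the independence of $H$ and $S_k'$.

Let $v>0$. Apply Lemma 1(b) to the upper and lower tail events at each level in $[0,v]$, and integrate. Using $(x-v)_+\le x^2/(4v)$ for the remainder, we obtain
$$\mathbb ET_+\le e^\varepsilon\,\mathbb ET'_++\delta v+\frac{\mathbb ET^2}{4v},\qquad \mathbb ET_-\ge e^{-\varepsilon}\,\mathbb ET'_--\delta v-\frac{\mathbb ET'^2}{4v}.$$
Now $\mathbb ET'_+=\mathbb ET'_-\le\frac12\sqrt{n\kappa D}$. Taking $v=D\sqrt{n\kappa/(4\delta)}$ gives
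$$\mathbb ET\le\sinh(\varepsilon)\sqrt{n\kappa D}+2D\sqrt{n\kappa\delta}\le4\varepsilon\sqrt{n\kappa D}\le\frac D{2K},$$
where the last two steps use the assumptions on $\delta$ and $\kappa$. Summing over $k$ proves (12). ∎

## H. Proof of Theorem 4

Let $e_0,\dots,e_D$ be orthonormal, with $D+1\le\theta^{-2}$. Every labeling of these points has margin at least $\theta$. Write $H_j\in\{\pm1\}$ for the label that the learned classifier gives to $e_j$.

**Case $\varepsilon K\theta^2\le1$.** Here the quadratic term dominates. Set
$$D=\min\big(\lfloor\theta^{-2}\rfloor-1,\ \lfloor\varepsilon K\sqrt n\rfloor\big),\qquad a=\frac{D^2}{512\,\varepsilon^2K^2n}\le\frac12 .$$
Let $P_\phi$ give mass $a\phi_j^2/D$ to $(e_j,\mathrm{sign}\,\phi_j)$ for $1\le j\le D$, and the remaining mass to $(e_0,+1)$.

The mass of $(e_j,\pm1)$ is $a(\phi_j)_\pm^2/D$, which is continuously differentiable in $\phi$. The mass of $(e_0,+1)$ is at least $1/2$. The Fisher matrix is therefore at most
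$$\frac{4a}DI+\frac{8a^2}{D^2}\phi\phi^\top\preceq\frac{8a}DI=\frac D{64\varepsilon^2K^2n}I .$$
Also $\varepsilon^2/D\ge\varepsilon/(K\sqrt n)\ge\delta$ by (1). Lemma 5 shows that the expected error, averaged over $\phi$, is at least
$$\frac a{2D}\sum_j\mathbb E\big[\phi_j^2(1-\mathrm{sign}(\phi_j)H_j)\big]\ge\frac a{12}\ge c\min\Big\{1,\frac1{\varepsilon^2nK^2\theta^4}\Big\}.$$

**Case $\varepsilon K\theta^2>1$.** Here the linear term dominates. Set $D=\lfloor\theta^{-2}\rfloor-1\le\varepsilon K$. Give each of $e_1,\dots,e_D$ mass $1/(10\varepsilon nK)$ and an independent uniform label. Put the remaining mass on $(e_0,+1)$.

Fix $j$. By Markov's inequality, with probability at least $9/10$ at most $1/\varepsilon$ clients observe $e_j$. Condition on such features and on the other labels. Let $p_\pm$ be the probability that $H_j=+1$ when the label of $e_j$ is $\pm1$.

Changing the affected clients one at a time gives $p_+\le e(p_-+\delta/\varepsilon)$. Hence
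$$(1-p_+)+p_-\ge1/e-\delta/\varepsilon\ge1/3 .$$
Thus $e_j$ is misclassified with probability at least $\frac9{10}\cdot\frac16$. Summing over $j$ gives expected error at least $cD/(\varepsilon nK)$, and $D\ge\theta^{-2}/2$. ∎

## I. Proof of Theorem 5

Let $C_0=240^4$ and $m=\min(n,\lceil C_0\iota/\zeta^2\rceil)$, with $m=n$ if $\zeta=0$. Then $m^{-1/2}\ge c(\zeta/\sqrt\iota+1/\sqrt n)$. We first build a hard problem with $m$ samples per client.

**Step 1: identical clients.** Set
$$B=\min\big(\lfloor\Gamma^2\rfloor,\lfloor\varepsilon^2K^2m\rfloor\big),\qquad M=\big\lceil5\varepsilon K\sqrt{m/B}\big\rceil,\qquad D=MB,\qquad\gamma=D^{-1/2}.$$
Then $M\le6\varepsilon K\sqrt{m/B}$ and $D\le6\varepsilon^2K^2m$. For $z=(j,y)\in\{1,\dots,M\}\times\{\pm1\}^B$ and $w\in\mathbb R^{D}$, define
$$\ell(z,w)=\frac1{\sqrt B}\sum_{t=1}^B(\gamma-y_tw_{j,t})_+ .$$
This loss is convex and $1$-Lipschitz, and it satisfies (2) because $\sqrt B\le\Gamma$. Write $\mathcal L_\nu$ for its risk under a distribution $\nu$.

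Under $P_\phi$, let $j$ be uniform and, given $j$, let the $y_t$ be independent with means $\phi_{j,t}/2$. The Fisher matrix is diagonal, with entries at most
$$\frac1{3M}\le\frac D{64\varepsilon^2K^2m}.$$
Moreover, $\delta\le1/(6K^2m)\le\varepsilon^2/D$. Lemma 5 thus applies with $m$ samples per client.

Clipping the coordinates of an output $W$ to $[-\gamma,\gamma]$ never increases the loss. Write the clipped vector as $\gamma H\in\mathbb B$, and let $w^*=\gamma\,\mathrm{sign}(\phi)\in\mathbb B$. Then
$$\mathcal L_{P_\phi}(\gamma H)-\mathcal L_{P_\phi}(w^*)=\frac\gamma{2M\sqrt B}\sum_{j,t}|\phi_{j,t}|\big(1-\mathrm{sign}(\phi_{j,t})H_{j,t}\big)\ge0 .$$
Since $|\phi_{j,t}|\ge\phi_{j,t}^2$, Lemma 5 gives
$$\mathbb E\big[\mathcal L_{P_\phi}(\gamma H)-\mathcal L_{P_\phi}(w^*)\big]\ge\frac1{12\sqrt M}\ge c\min\Big\{1,\sqrt{\frac\Gamma{\varepsilon K\sqrt m}}\Big\}. \tag{13}$$
If $m=n$, this proves the theorem.

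**Step 2: heterogeneous clients.** Suppose $m<n$, so that $m\ge C_0\iota/\zeta^2$. Consider a private algorithm for $n$ samples per client, with worst-case excess risk $\mathcal E$ over $\zeta$-dissimilar clients. The display before (13) shows that $\mathcal E\ge0$.

Given $m$ samples from $P_\phi$ per client, let $\mu_k$ be the empirical distribution of client $k$. Draw $n$ samples from each $\mu_k$ and run the algorithm. This procedure is private, so its clipped output satisfies (13).

Let $\Psi(j,y)\in\mathbb R^{2D}$ be the unit vector whose entry $(j',t,b)$, for $b=\pm1$, is $\mathbb 1\{j'=j,\ y_t=b\}/\sqrt B$. Then
$$\mathcal L_\nu(w)=\sum_{j,t,b}(\mathbb E_\nu\Psi)_{j,t,b}\,(\gamma-bw_{j,t})_+ .$$
It follows that $\mathcal L_\nu-\mathcal L_{\nu'}$ is $\sqrt2\,\|\mathbb E_\nu\Psi-\mathbb E_{\nu'}\Psi\|$-Lipschitz. Let $\bar\mu=\frac1K\sum_k\mu_k$. We draw two conclusions.

- By (F2), except with probability $2K\delta$, every $\mathbb E_{\mu_k}\Psi$ is within $3\sqrt{\iota/m}$ of $\mathbb E_{P_\phi}\Psi$. The clients then have dissimilarity at most $6\sqrt{2\iota/m}\le\zeta$. Conditionally on such $\mu_1,\dots,\mu_K$, the expectation of $\mathcal L_{\bar\mu}(\gamma H)-\mathcal L_{\bar\mu}(w^*)$ is at most $\mathcal E$. In all other cases this difference is at most $2$.
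- We have $\mathbb E\|\mathbb E_{\bar\mu}\Psi-\mathbb E_{P_\phi}\Psi\|\le1/\sqrt{mK}$. As $\|\gamma H-w^*\|\le2$, replacing $\bar\mu$ by $P_\phi$ changes the expected difference by at most $2\sqrt2/\sqrt{mK}$.

Combining these with (13),
$$\frac1{12\sqrt M}\le\mathcal E+4K\delta+\frac{2\sqrt2}{\sqrt{mK}}\le\mathcal E+\frac4{\sqrt{mK}}.$$
Finally, $M\le6K\sqrt m$ and $m\ge240^4$ imply $4/\sqrt{mK}\le1/(24\sqrt M)$. Hence $\mathcal E\ge1/(24\sqrt M)$, and the last inequality of (13) completes the proof. ∎
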